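\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\auc}{AUC}
\DeclareMathOperator{\Unif}{Unif}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{\bf Disclosure needed to make the empirical AUC proper}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The empirical Area Under the Curve (AUC) for $n$ binary outcomes is not a
  proper scoring function, but it becomes one if the forecaster is told how
  many outcomes are positive. We determine how much must be disclosed,
  measured in bits of maximal leakage, allowing any message generated from the
  outcomes. Exact propriety for all beliefs takes $\log_2\lfloor n/2\rfloor$
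  bits. For large $n$ and $n^{-1/40}\le\varepsilon\le 1/2$, limiting the gain
  from misreporting to $\varepsilon$, for all beliefs and on average over the
  message, takes $\log_2\log n+\frac12\log_2(1/\varepsilon)+O(1)$ bits. This
  is attained by adding Gaussian noise to the logarithm of the denominator of
  the AUC. In the same range, a deterministic message takes
  $\log_2\log n+\log_2(1/\varepsilon)+O(1)$ bits.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a typical prediction competition, an organiser holds a set of binary
outcomes and participants are asked to rank them from least to most likely to
be positive. The rankings are often judged by the empirical \emph{area under
the curve} (AUC). One would like a participant to do best by ranking the
outcomes according to their probabilities, that is, for the score to be
\emph{proper}.

\citet{byrne2015} showed that the AUC is not proper when the outcomes may be
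dependent. The cause is its denominator, the number of positive--negative
pairs, which gives more weight to some outcome vectors than to others. Random
denominators have the same effect on skill scores \citep{murphy1973},
normalised discounted cumulative gain \citep{ravikumar2011} and multilabel rank
losses \citep{dembczynski2012}; see \citet{prati2026} for a recent account.
Byrne also gave a remedy which asks nothing of the forecaster's beliefs: the
AUC is proper once the number of positive outcomes has been announced
\citep[Theorem~4]{byrne2015}.

This paper asks how far that remedy can be improved. An organiser may be
reluctant to publish an exact count, which can be confidential or be one of the
quantities to be predicted, and exact statistics of the test outcomes are open
to exploitation \citep{whitehill2016}. We allow the organiser to publish any
message, possibly random, that is generated from the outcomes
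(section~\ref{sec:setting}). The amount disclosed is measured by the
\emph{size} $\Lambda$ of the rule, whose logarithm is the maximal leakage of
\citet{issa2020}. For a deterministic rule, $\Lambda$ is the number of possible
messages. We are not aware of earlier work on propriety under partial
disclosure.

If the AUC is to be exactly proper for every belief, only about one bit can be
saved: the smallest size is $\lfloor n/2\rfloor$ for $n$ outcomes, against
$n+1$ for the count (section~\ref{sec:exact}). Approximate propriety is far
cheaper. Rounding the denominator limits the expected gain from misreporting to
$O(\log n/\Lambda)$, and perturbing it with noise limits the gain, averaged
over the message, to $O\bigl((\log n/\Lambda)^2\bigr)$
(section~\ref{sec:approximate}). Noise has been used before to smooth
discontinuous decisions \citep{kalai2005,hartline2025}. Here it converts the
effect of the denominator into a small shift of the message, which then matters
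only to second order.

The main results (section~\ref{sec:lower}) are matching lower bounds. For large
$n$ and $\Lambda\le n^{1/32}$, every rule leaves a gain of order at least
$\min\{1,\log n/\Lambda\}^2$ under some belief, and every deterministic rule
leaves one of order at least $\min\{1,\log n/\Lambda\}$. If
$\Lambda=o(\log n)$, the worst-case gain tends to $1$, the whole range of the
AUC. These bounds cover rules that use the entire outcome vector, and not just
the count. Section~\ref{sec:discussion} describes their limitations and some
open questions.

\section{Scoring of forecasts after disclosure}
\label{sec:setting}

\subsection{Empirical AUC}

Let $n\ge2$ and $I=\{1,\ldots,n\}$. We identify an outcome vector
$y\in\{0,1\}^n$ with its set of positive indices, whose size is $|y|$. Put
$d(y)=|y|(n-|y|)$, with the convention that $d(y)=n-1$ for the two constant
vectors. Since $n-1\le d(y)\le n^2/4$, the values of $\log d$ lie in an
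interval of length at most $\log n$. Logarithms are natural unless a base is
shown.

A forecast is a total preorder $\precsim$ on $I$. Let $\rho_{ij}$ be $1$ if
$j\prec i$, $-1$ if $i\prec j$, and $0$ for a tie. The AUC is the proportion of
positive--negative pairs that are correctly ordered, a tie counting one half:
\begin{equation}
  \label{eq:auc}
  \auc(y,\precsim)=\frac12+\frac12\sum_{i<j}\rho_{ij}\,\frac{y_i-y_j}{d(y)}.
\end{equation}
As in \citet{byrne2015}, it equals $1/2$ when $y$ is constant.

\subsection{Disclosure rules}

\begin{definition}
  A \emph{disclosure rule} $Q$ assigns to each $y$ a distribution for a
  \emph{message} $M$, with density $q(m\mid y)$ with respect to a common
  $\sigma$-finite measure $dm$. Its \emph{size} is
  \begin{equation*}
    \Lambda(Q)=\int\max_y q(m\mid y)\,dm,
  \end{equation*}
  and it \emph{discloses} $\log_2\Lambda(Q)$ bits. The rule is
  \emph{deterministic} if $M$ is a function of $y$, in which case we take $dm$
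  to be counting measure.
\end{definition}

Seeing $M$ multiplies the best chance of guessing any function of the outcomes
by at most $\Lambda(Q)$, whatever the prior distribution. This is the
motivation for maximal leakage \citep{braun2009,issa2020}. Disclosing nothing
has size $1$.

\subsection{The gain from misreporting}

The forecaster has a \emph{belief} $P$, which may be any distribution for $Y$
on $\{0,1\}^n$. They know $Q$, observe $M$, and follow a \emph{strategy}, a
measurable map $m\mapsto{\precsim_m}$. Define
\begin{equation*}
  \mu_i(m)=\sum_y P(y)\,q(m\mid y)\,y_i,
  \qquad
  \omega_i(m)=\sum_y P(y)\,q(m\mid y)\,\frac{y_i}{d(y)}.
\end{equation*}
The vector $\mu(m)$ is proportional to the marginal probabilities of $Y$ given
$M=m$. A strategy is \emph{honest} if $i\prec_m j$ whenever
$\mu_i(m)<\mu_j(m)$; in the terms of \citet{byrne2015}, it reports an element
of the weak rank functional of the posterior distribution.

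\begin{definition}
  The \emph{shortfall} of a strategy is the largest value of
  $\E[\auc(Y,\precsim_M)]$ over all strategies, minus its own value. The
  \emph{gain} $\Gamma(Q)$ is the supremum of the shortfall over all beliefs and
  all honest strategies.
\end{definition}

Thus $\Gamma(Q)=0$ means that, for every belief, honest reporting is optimal
after almost every message. The first statement of the next lemma is known
\citep{dembczynski2012,byrne2015}.

\begin{lemma}
  \label{lem:shortfall}
  Ranking by $\omega(m)$, with ties broken in any way, is optimal. The
  shortfall of any honest strategy lies between
  \begin{equation*}
    \sum_{i\ne j}\int(\omega_i-\omega_j)_+\ind_{\mu_i<\mu_j}\,dm
    \quad\text{and}\quad
    \sum_{i\ne j}\int(\omega_i-\omega_j)_+\ind_{\mu_i\le\mu_j}\,dm .
  \end{equation*}
\end{lemma}
\begin{proof}
  By \eqref{eq:auc}, the expected score is
  $\frac12+\frac12\int\sum_{i<j}\rho_{ij}(\omega_i-\omega_j)\,dm$, and ranking
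  by $\omega$ maximises every term. A pair with $\omega_i>\omega_j$ therefore
  contributes $\frac12(1-\rho_{ij})(\omega_i-\omega_j)$ to the shortfall.
  Honesty forces $\rho_{ij}=-1$ if $\mu_i<\mu_j$, and $\rho_{ij}=1$ if
  $\mu_i>\mu_j$.
\end{proof}

Our lower bounds use only the first of these quantities, so they do not depend
on how an honest forecaster breaks ties.

\section{Rules that make the AUC proper}
\label{sec:upper}

\subsection{Exact propriety}
\label{sec:exact}

Call two outcome vectors \emph{incomparable} if neither set contains the other.

\begin{theorem}
  \label{thm:exact}
  A rule has $\Gamma(Q)=0$ if and only if the distributions of $M$ under $y$
  and $y'$ are mutually singular whenever $y,y'$ are incomparable and
  $d(y)\ne d(y')$. The smallest size of such a rule is $\lfloor n/2\rfloor$.
\end{theorem}
\begin{proof}
  Suppose the condition holds. After discarding a null set, no message has
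  positive density under both members of such a pair. Fix $P,m,i,j$, and let
  $\mathcal Y_\pm$ be the set of $y$ with $P(y)q(m\mid y)>0$ and
  $y_i-y_j=\pm1$. If either set is empty, then $\mu_i-\mu_j$ and
  $\omega_i-\omega_j$ have the same sign. Otherwise, every member of
  $\mathcal Y_+$ is incomparable with every member of $\mathcal Y_-$, so $d$ is
  constant on their union and the signs again agree. Hence $\Gamma(Q)=0$ by
  Lemma~\ref{lem:shortfall}.

  Conversely, let $y,y'$ be incomparable with $d(y)<d(y')$, and choose
  $i\in y\setminus y'$ and $j\in y'\setminus y$. If $P(y)=t$ and $P(y')=1-t$,
  then $\omega_i>\omega_j$ and $\mu_i<\mu_j$ at every message with
  \begin{equation*}
    \frac{d(y)}{d(y')}<\frac{t\,q(m\mid y)}{(1-t)\,q(m\mid y')}<1 .
  \end{equation*}
  As $t$ ranges over the rationals in $(0,1)$, these sets cover all messages at
  which both densities are positive. Unless the two distributions are mutually
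  singular, one of the sets has positive measure, and $\Gamma(Q)>0$.

  Finally, let $r=\lfloor n/2\rfloor$. The sets
  $\{k\}\cup\{r+1,\ldots,r+k-1\}$, for $k=1,\ldots,r$, are pairwise
  incomparable and have distinct values of $d$. Their message distributions
  must be mutually singular, so $\Lambda(Q)\ge r$. The rule $M=d(Y)$ has size
  $r$ and satisfies the condition.
\end{proof}

For $n=2$ or $3$ nothing needs to be disclosed, as already noted by
\citet[Proposition~79]{prati2026}.

\subsection{Approximate propriety}
\label{sec:approximate}

The obvious way to disclose less is to round the denominator.

\begin{theorem}
  \label{thm:round}
  Let $\Lambda$ be a positive integer. Divide the range of $\log d$ into
  $\Lambda$ intervals of equal length, and let $M$ identify the one containing
  $\log d(Y)$. This rule has size at most $\Lambda$, and gain at most
  $(\log n)/(2\Lambda)$.
\end{theorem}
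\begin{proof}
  Put $\delta=(\log n)/\Lambda$ and fix $m,i,j$. Let $w_\pm$ be the sum of
  $P(y)q(m\mid y)/d(y)$ over $y$ with $y_i-y_j=\pm1$. Given $m$, the
  denominator varies by a factor of at most $e^\delta$, so $\mu_i\le\mu_j$
  implies $w_+\le e^\delta w_-$. In that case
  \begin{equation*}
    \omega_i-\omega_j=w_+-w_-\le(w_++w_-)\tanh(\delta/2).
  \end{equation*}
  The sum of $w_++w_-$ over messages and unordered pairs is
  $\E\bigl[\sum_{i<j}|Y_i-Y_j|/d(Y)\bigr]\le1$. By Lemma~\ref{lem:shortfall},
  the gain is at most $\tanh(\delta/2)\le\delta/2$.
\end{proof}

Noise of the same width does much better. The proof combines two standard
facts: an exponential tilt of a normal density is a translation, and a small
departure from a smooth maximum has a quadratic cost.

\begin{theorem}
  \label{thm:noise}
  Let $M=\log d(Y)+\sigma Z$, where $\sigma>0$ and $Z$ is an independent
  standard normal variable. Then
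  \begin{equation*}
    \Lambda(Q)\le1+\frac{\log n}{\sigma\sqrt{2\pi}},
    \qquad
    \Gamma(Q)\le\frac{\sigma^2}{\sqrt{2\pi e}} .
  \end{equation*}
  In particular, for every $\Lambda>1$ some rule of size at most $\Lambda$ has
  gain at most $\frac1{25}\bigl(\log n/(\Lambda-1)\bigr)^2$.
\end{theorem}
\begin{proof}
  Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. On the smallest interval
  containing the values of $\log d$, we have
  $\max_y q(m\mid y)\le\phi_\sigma(0)$. The two tails together contribute $1$,
  which gives the bound on the size.

  Completing the square shows that
  \begin{equation}
    \label{eq:tilt}
    \frac{q(m\mid y)}{d(y)}=e^{-m+\sigma^2/2}\,q(m-\sigma^2\mid y),
  \end{equation}
  so $\omega(m)$ is a positive multiple of $\mu(m-\sigma^2)$. Consequently, if
  $m\mapsto{\precsim_m}$ is honest, then $m\mapsto{\precsim_{m-\sigma^2}}$ is
  optimal. Define $F(t)=\E[\auc(Y,\precsim_{M-t})]$, so that
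  \begin{equation*}
    F(t)=\tfrac12+\sum_yP(y)\int\bigl(\auc(y,\precsim_m)-\tfrac12\bigr)\,
    \phi_\sigma\bigl(m+t-\log d(y)\bigr)\,dm .
  \end{equation*}
  This function is smooth, with
  $|F''|\le\frac12\int|\phi_\sigma''|=2/(\sigma^2\sqrt{2\pi e})$. It has a
  maximum at $t=\sigma^2$, so by Taylor's theorem the shortfall is
  \begin{equation*}
    F(\sigma^2)-F(0)\le\tfrac12\sigma^4\sup|F''|\le\sigma^2/\sqrt{2\pi e}.
  \end{equation*}
  For the last statement, take $\sigma=\log n/(\sqrt{2\pi}(\Lambda-1))$ and
  note that $2\pi\sqrt{2\pi e}>25$.
\end{proof}

\begin{example}
  The competition discussed by \citet{byrne2015} had $n=8960$ outcomes. At this
  value of $n$, exact propriety requires size $4480$, or more than twelve bits.
  Taking $\sigma=0.06$ discloses fewer than six bits, and no forecaster can
  then expect to gain as much as $0.001$ by misreporting.
\end{example}

\section{Lower bounds}
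\label{sec:lower}

Throughout this section $n$ exceeds a sufficiently large absolute constant. We
fix a rule $Q$, and write $\Lambda=\Lambda(Q)$ and $g(m)=\max_yq(m\mid y)$, so
that $\int g=\Lambda$.

\subsection{Two-group beliefs}
\label{sec:beliefs}

We consider beliefs under which either a small number of positives fall in a
group $H$, or a larger number fall outside it. The AUC gives more weight to the
first possibility than the marginal probabilities do. A rule could defeat any
one such belief by saying which group contains the positives. The next lemma
shows that a rule of small size cannot do this for most choices of $H$.

Let $q_k(m)$ be the average of $q(m\mid y)$ over all $y$ with $|y|=k$. For
$i\in H\subseteq I$, let $q_k^{H,i}(m)$ be the average over those $y$ that also
satisfy $i\in y\subseteq H$.

\begin{lemma}
  \label{lem:mixing}
  Let $1\le k\le h\le n$. If $H$ is a uniformly random $h$-element subset of
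  $I$, and $i$ is uniform on $H$, then for every $m$,
  \begin{equation*}
    \E\bigl|q_k^{H,i}(m)-q_k(m)\bigr|
    \le g(m)\Bigl(\frac1k+\frac{6k^2}{h}\Bigr)^{1/2}.
  \end{equation*}
\end{lemma}
\begin{proof}
  We may assume that $g(m)>0$ and $6k^2<h$. Define
  $f(y)=(q(m\mid y)-q_k(m))/g(m)$ if $|y|=k$, and $f(y)=0$ otherwise, so that
  $|f|\le1$. Given $(H,i)$, let $Y,Y'$ be independent uniform $k$-element
  subsets of $H$ containing $i$. Then
  \begin{equation*}
    \E\bigl[(q_k^{H,i}(m)-q_k(m))^2\bigr]=g(m)^2\,\E[f(Y)f(Y')].
  \end{equation*}
  For comparison, let $X_1,\ldots,X_{2k-1}$ be independent and uniform on $I$,
  and put $W=\{X_1,\ldots,X_k\}$ and $W'=\{X_1,X_{k+1},\ldots,X_{2k-1}\}$. The
  probability that $Y\cap Y'\ne\{i\}$ is at most $(k-1)^2/(h-1)\le k^2/h$, and
  the probability of a repetition among the $X$'s is at most $2k^2/h$.
  Conditional on the respective complementary events, $(Y,Y')$ and $(W,W')$
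  are both uniform on pairs of $k$-element sets with one common element, by
  symmetry. Hence
  \begin{equation*}
    \E[f(Y)f(Y')]\le\E[f(W)f(W')]+6k^2/h .
  \end{equation*}
  Now $\E[f(W)f(W')]=\E[\psi(X_1)^2]$, where $\psi(x)=\E[f(W)\mid X_1=x]$.
  Since $f(W)$ has mean zero and is symmetric in $X_1,\ldots,X_k$, the
  projection argument of \citet{hoeffding1948} gives
  \begin{equation*}
    0\le\E\Bigl[\Bigl(f(W)-\sum_{l=1}^k\psi(X_l)\Bigr)^2\Bigr]
    =\E[f(W)^2]-k\,\E[\psi(X_1)^2].
  \end{equation*}
  Thus $\E[\psi(X_1)^2]\le1/k$, and the result follows by Cauchy--Schwarz.
\end{proof}

We take the number of positives from a geometric grid. Let the positive integer
$N$ and the spacing $\delta$ satisfy
\begin{equation}
  \label{eq:grid}
  \delta\ge n^{-1/8},\qquad N\delta\le\tfrac1{16}\log n .
\end{equation}
For each \emph{level} $a=1,\ldots,N$, put
\begin{equation*}
  k_a=\lceil n^{1/4}e^{2a\delta}\rceil,\qquad
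  d_a=k_a(n-k_a),\qquad p_a=q_{k_a}.
\end{equation*}
Each $p_a$ is a probability density bounded by $g$. We have
$n^{1/4}\le k_a\le2n^{3/8}$, and so
\begin{equation}
  \label{eq:ratio}
  \frac{d_{a+1}}{d_a}\ge e^{2\delta}\,\frac{1-2n^{-5/8}}{1+n^{-1/4}}
  \ge e^{\delta}.
\end{equation}
Given a level $a$, a set of higher levels $S\subseteq\{a+1,\ldots,N\}$ and
$\lambda>0$, define the following functions of the message:
\begin{equation*}
  A=\sum_{b\in S}e^{-(b-a)\delta}p_b,\qquad
  B=\sum_{b\in S}p_b,\qquad
  T_\lambda=\bigl(\min\{p_a-\lambda A,\ \lambda B-p_a\}\bigr)_+ .
\end{equation*}

\begin{lemma}
  \label{lem:key}
  Let $h$ be an integer with $n^{1/2}\le h\le n/2$, and put $\beta=h/n$ and
  $\eta=5\beta^{-1/2}n^{-1/8}$. Let $\mathcal M$ be the whole message space or,
  if $Q$ is deterministic, a single message. Then
  \begin{equation*}
    \Gamma(Q)\int_{\mathcal M}(\beta p_a+\lambda A)\,dm
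    \ \ge\ \beta(1-\beta)\int_{\mathcal M}
    \bigl(T_\lambda-(1+\lambda|S|)\,\eta\,g\bigr)\,dm .
  \end{equation*}
\end{lemma}
\begin{proof}
  Let $\Unif(H,k)$ be the uniform distribution on $k$-element subsets of $H$.
  For $|H|=h$, consider the measure on outcome vectors
  \begin{align*}
    \pi_H={}&\frac{h(n-k_a)}{n^2}\Unif(H,k_a)\\
    &+\lambda\sum_{b\in S}e^{-(b-a)\delta}\,
    \frac{(n-h)(n-k_b)}{n^2}\Unif(H^c,k_b).
  \end{align*}
  If $\mathcal M$ is a single message, restrict $\pi_H$ to the vectors that
  produce it. For uniformly random $H$, both $\Unif(H,k)$ and $\Unif(H^c,k)$
  average to $\Unif(I,k)$. In either case, therefore, the total mass $|\pi_H|$
  satisfies
  \begin{equation}
    \label{eq:mass}
    \E|\pi_H|\le\int_{\mathcal M}(\beta p_a+\lambda A)\,dm .
  \end{equation}

  Compute $\mu$ and $\omega$ with $\pi_H$ in place of $P$.
  Lemma~\ref{lem:shortfall}, applied to the belief $\pi_H/|\pi_H|$, gives
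  \begin{equation}
    \label{eq:homog}
    \Gamma(Q)\,|\pi_H|\ge\sum_{i\in H,\ j\notin H}\int_{\mathcal M}
    (\omega_i-\omega_j)_+\ind_{\mu_i<\mu_j}\,dm ,
  \end{equation}
  and this is trivial if $|\pi_H|=0$. Fix $i\in H$ and $j\notin H$. Write
  $\tilde p_a=q_{k_a}^{H,i}$, and $\tilde p_b=q_{k_b}^{H^c,j}$ for $b\in S$,
  and let $\tilde A,\tilde B,\tilde T_\lambda$ be defined with these in place
  of $p_a,p_b$. On $\mathcal M$ we have
  \begin{equation*}
    n^2\omega_i=\tilde p_a,\qquad n^2\omega_j=\lambda\tilde A,\qquad
    n^2\mu_i=d_a\tilde p_a,
  \end{equation*}
  and, by \eqref{eq:ratio},
  \begin{equation*}
    n^2\mu_j=\lambda\sum_{b\in S}e^{-(b-a)\delta}d_b\,\tilde p_b
    \ge d_a\lambda\tilde B .
  \end{equation*}
  It follows that
  \begin{equation*}
    n^2(\omega_i-\omega_j)_+\ind_{\mu_i<\mu_j}\ge\tilde T_\lambda
    \ge T_\lambda-|\tilde p_a-p_a|-\lambda\sum_{b\in S}|\tilde p_b-p_b| .
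  \end{equation*}
  Average over $H$, $i$ and $j$. By Lemma~\ref{lem:mixing}, applied to $(H,i)$
  and to $(H^c,j)$, each absolute difference has mean at most
  $(n^{-1/4}+24n^{-1/4}/\beta)^{1/2}g\le\eta g$. The sum in \eqref{eq:homog}
  has $\beta(1-\beta)n^2$ terms, so the result follows from \eqref{eq:mass}.
\end{proof}

We will mostly take $h=\lfloor n/2\rfloor$, for which
\begin{equation}
  \label{eq:half}
  \beta\le\tfrac12,\qquad\beta(1-\beta)\ge\tfrac29,\qquad\eta\le9n^{-1/8}.
\end{equation}

\subsection{Deterministic rules}
\label{sec:deterministic}

A deterministic rule must often give the same message at two different levels,
and a belief can be tuned to that message.

\begin{theorem}
  \label{thm:det}
  There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$, every
  deterministic rule of size $\Lambda\le n^{1/32}$ has
  \begin{equation*}
    \Gamma(Q)\ge c\,\min\Bigl\{1,\frac{\log n}{\Lambda}\Bigr\}.
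  \end{equation*}
\end{theorem}
\begin{proof}
  Take $N=\Lambda+1$ and $\delta=(\log n)/(16N)$, which satisfy
  \eqref{eq:grid}. At each level some message has probability at least
  $1/\Lambda$. Hence there are levels $a<b$ and a message $m$ with
  $p_a(m),p_b(m)\ge1/\Lambda$. Put $S=\{b\}$ and
  \begin{equation*}
    \lambda=\frac{2p_a(m)}{(1+e^{-\delta})\,p_b(m)}\le2\Lambda .
  \end{equation*}
  Then $\lambda A(m)\le p_a(m)$ and $T_\lambda(m)\ge p_a(m)\tanh(\delta/2)$.
  Apply Lemma~\ref{lem:key} with $\mathcal M=\{m\}$ and
  $h=\lfloor n/2\rfloor$. As $g(m)=1$, dividing by $p_a(m)$ and using
  \eqref{eq:half} gives
  \begin{equation*}
    \tfrac{27}{4}\,\Gamma(Q)\ge\tanh(\delta/2)-3\Lambda^2\eta .
  \end{equation*}
  Here $\delta\ge(\log n)/(32\Lambda)\ge n^{-1/32}/32$, whereas
  $\Lambda^2\eta\le9n^{-1/16}$. For large $n$ the right side is therefore at
  least half of $\tanh(\delta/2)$, which proves the bound.
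\end{proof}

\subsection{Randomised rules}
\label{sec:randomised}

A randomised rule can confuse each level with many others, and with each one
only rarely, so we need beliefs that use many levels at once. Write $\Pr_a$ and
$\E_a$ for probability and expectation when the message has density $p_a$. Call
a message $m$ \emph{ambiguous} for $a$ if $p_b(m)\ge p_a(m)/2$ for some level
$b>a$.

\begin{lemma}
  \label{lem:ambiguous}
  There is a level $a$ such that
  $\Pr_a(M\text{ is ambiguous for }a)\ge1-2\Lambda/N$.
\end{lemma}
\begin{proof}
  Fix $m$, and list in increasing order the levels $a$ for which it is not
  ambiguous. The value $p_a(m)$ at least halves from each level in the list to
  the next, so these values sum to at most $2g(m)$. Integrating over $m$, we
  obtain $\sum_a\Pr_a(M\text{ is not ambiguous for }a)\le2\Lambda$.
\end{proof}

We can now show that no rule in this range improves on the order of
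Theorem~\ref{thm:noise}.

\begin{theorem}
  \label{thm:rand}
  There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$, every
  rule of size $\Lambda\le n^{1/32}$ has
  \begin{equation*}
    \Gamma(Q)\ge c\,\min\Bigl\{1,\frac{\log n}{\Lambda}\Bigr\}^2 .
  \end{equation*}
\end{theorem}
\begin{proof}
  Take $N=\lceil4\Lambda\rceil\le5\Lambda$, and let $\delta=2^{-J}$, where
  $J\ge0$ is the least integer for which $N\delta\le\frac1{16}\log n$. Then
  \begin{equation}
    \label{eq:delta}
    \delta\ge\tfrac12\min\Bigl\{1,\frac{\log n}{80\Lambda}\Bigr\},
  \end{equation}
  so \eqref{eq:grid} holds. By Lemma~\ref{lem:ambiguous}, we can fix a level
  $a$ for which the message is ambiguous with $\Pr_a$-probability at least
  $1/2$. Divide the higher levels $b\le N$ into the blocks
  \begin{equation*}
    S_r=\{b:2^r\le b-a<2^{r+1}\}\quad(0\le r<J),\qquad
    S_J=\{b:b-a\ge2^J\}.
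  \end{equation*}
  We bound the probability of ambiguity separately for each block.

  Fix $r\le J$, and put $S=S_r$, $s=2^r$ and $\tau=s\delta\le1$. Under $\Pr_a$,
  consider the random variables $U=A(M)/p_a(M)$ and $V=B(M)/p_a(M)$. They
  satisfy
  \begin{equation*}
    V\ge e^\tau U\ge(1+\tau)U,\qquad
    \E_a[U]\le\int A\,dm=\sum_{b\in S}e^{-(b-a)\delta}\le s .
  \end{equation*}
  The last inequality holds for $r<J$ because $|S|\le s$. For $r=J$, the sum is
  at most $e^{-1}/(1-e^{-\delta})\le1/\delta=s$.

  Apply Lemma~\ref{lem:key} to the whole message space, with
  $h=\lfloor n/2\rfloor$. Using \eqref{eq:half} and
  $1+\lambda|S|\le N(1+\lambda s)$, we find that for every $\lambda>0$,
  \begin{equation}
    \label{eq:tent}
    \E_a\bigl[(\min\{1-\lambda U,\ \lambda V-1\})_+\bigr]
    =\int T_\lambda\,dm\le\gamma\,(1+\lambda s),
  \end{equation}
  where $\gamma=5\Gamma(Q)+N\Lambda\eta$.

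  Let $U^*=\max\{U,1/4\}$. If $V\ge1/2$, then $V\ge(1+\tau)U^*$. On this event
  the quantity inside the expectation in \eqref{eq:tent} is at least
  $\Delta(\lambda U^*)$, where
  \begin{equation*}
    \Delta(z)=\bigl(\min\{1-z,\ (1+\tau)z-1\}\bigr)_+ .
  \end{equation*}
  The graph of $\Delta$ is a triangle with base
  $[1/(1+\tau),1]\subseteq[1/2,1]$ and height $\tau/(2+\tau)$, so
  \begin{equation*}
    \int_0^\infty\Delta(\lambda U^*)\,\frac{d\lambda}{\lambda}
    =\int_0^\infty\Delta(z)\,\frac{dz}{z}
    \ge\frac{\tau^2}{2(1+\tau)(2+\tau)}\ge\frac{\tau^2}{12}.
  \end{equation*}
  If also $U\le8s^2$, then $\Delta(\lambda U^*)$ vanishes for $\lambda$ outside
  $[1/(16s^2),4]$. Integrating \eqref{eq:tent} against $d\lambda/\lambda$ over
  this interval gives
  \begin{equation*}
    \frac{\tau^2}{12}\,{\Pr}_a\bigl(V\ge\tfrac12,\ U\le8s^2\bigr)
    \le\gamma\bigl(\log(64s^2)+4s\bigr)\le10\gamma s .
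  \end{equation*}
  Markov's inequality gives $\Pr_a(U>8s^2)\le1/(8s)$, and hence
  \begin{equation*}
    {\Pr}_a\bigl(V\ge\tfrac12\bigr)
    \le2^{-r}\Bigl(\frac18+\frac{120\gamma}{\delta^2}\Bigr).
  \end{equation*}

  An ambiguous message has $V\ge1/2$ for at least one block. Summing over $r$,
  we conclude that $\frac12\le\frac14+240\gamma/\delta^2$, that is,
  \begin{equation*}
    5\Gamma(Q)\ge\frac{\delta^2}{960}-N\Lambda\eta .
  \end{equation*}
  Finally $N\Lambda\eta\le45n^{-1/16}$, which by \eqref{eq:delta} is
  $O(\delta^2/\log^2n)$ uniformly over $\Lambda\le n^{1/32}$. Thus
  $\Gamma(Q)\ge\delta^2/5000$ for large $n$, and \eqref{eq:delta} completes the
  proof.
\end{proof}

When the size is much smaller than $\log n$, groups of unequal size give a
stronger conclusion.

\begin{theorem}
  \label{thm:useless}
  If $Q_n$ is a rule for $n$ outcomes and $\Lambda(Q_n)=o(\log n)$, then
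  $\Gamma(Q_n)\to1$.
\end{theorem}
\begin{proof}
  Fix $\theta\in(0,1/2)$, and choose $\delta\ge1$ with
  $4/(e^\delta-1)\le\theta^2$. Take $N=\lfloor(\log n)/(16\delta)\rfloor$ and
  $h=\lfloor\theta n\rfloor$. Let $a$ be the level given by
  Lemma~\ref{lem:ambiguous}, let $S$ contain all higher levels, and put
  $\lambda=4$. Then $\int4A\,dm\le\theta^2$. At an ambiguous message
  $4B-p_a\ge p_a$, so that $T_4\ge p_a-4A$. Hence
  \begin{equation*}
    \int T_4\,dm\ge1-2\Lambda/N-\theta^2 .
  \end{equation*}
  As $n\to\infty$, we have $\beta\to\theta$, $\Lambda/N\to0$ and
  $(1+4N)\eta\Lambda\to0$. Lemma~\ref{lem:key} therefore gives
  \begin{equation*}
    \liminf_{n\to\infty}\Gamma(Q_n)
    \ge\frac{\theta(1-\theta)(1-\theta^2)}{\theta+\theta^2}=(1-\theta)^2 ,
  \end{equation*}
  and $\theta$ is arbitrary.
\end{proof}

In other words, for any such sequence of rules there are beliefs under which
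honest reporting has expected AUC tending to $0$, while the best strategy has
expected AUC tending to $1$.

\subsection{The number of bits}

Combining the upper and lower bounds determines the cost of approximate
propriety to within a bounded number of bits.

\begin{theorem}
  \label{thm:bits}
  Let $n$ be sufficiently large and $n^{-1/40}\le\varepsilon\le1/2$. The
  infimum of the number of bits disclosed by a rule with
  $\Gamma(Q)\le\varepsilon$ is
  \begin{equation*}
    \log_2\log n+\tfrac12\log_2(1/\varepsilon)+O(1).
  \end{equation*}
  Over deterministic rules, it is
  \begin{equation*}
    \log_2\log n+\log_2(1/\varepsilon)+O(1).
  \end{equation*}
  Both $O(1)$ terms are bounded in absolute value by an absolute constant.
\end{theorem}
\begin{proof}
  By Theorem~\ref{thm:noise}, size $1+(\log n)/(5\sqrt\varepsilon)$ suffices.
  By Theorem~\ref{thm:round}, size $\lceil(\log n)/(2\varepsilon)\rceil$
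  suffices for a deterministic rule.

  Conversely, suppose that $\Gamma(Q)\le\varepsilon$. If $\Lambda>n^{1/32}$,
  then $\Lambda\ge(\log n)/\varepsilon$ for large $n$, and there is nothing to
  prove. Otherwise, Theorem~\ref{thm:useless} implies that there is an absolute
  constant $c_1\in(0,1]$ such that, for large $n$, every rule with gain at most
  $1/2$ has $\Lambda\ge c_1\log n$. Therefore
  $\min\{1,\log n/\Lambda\}\ge c_1\log n/\Lambda$. Theorem~\ref{thm:rand} now
  gives $\Lambda\ge c_1\sqrt{c}\,(\log n)/\sqrt\varepsilon$, and for a
  deterministic rule Theorem~\ref{thm:det} gives
  $\Lambda\ge c_1c\,(\log n)/\varepsilon$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Our gain is an average over the message, as assessed by the forecaster before
it is published. The advantage of noise depends on this. Under the rule of
Theorem~\ref{thm:noise}, any posterior distribution can follow any particular
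message for a suitable belief, so there is no guarantee for each message
separately. The bound of Theorem~\ref{thm:round} does hold for each message.

The factor $\log n$ comes from the range of the denominator, and the beliefs
used in section~\ref{sec:lower} make positive outcomes rare. If it is known in
advance that the proportion of positives lies in $[\kappa,1-\kappa]$, the proofs
of Theorems~\ref{thm:round} and~\ref{thm:noise} apply with $\log n$ replaced by
$-\log(4\kappa(1-\kappa))$.

The lower bounds are asymptotic, and we have not optimised their constants or
the exponent $1/32$. They leave open the order of the best gain for sizes
between $n^{1/32}$ and $\lfloor n/2\rfloor$, where by Theorem~\ref{thm:exact}
it reaches zero. When the size is large, a rule may be able to profit from
features of the outcomes other than their count, a possibility that
Lemma~\ref{lem:mixing} excludes in the range considered here.

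Finally, the bound on the gain in Theorem~\ref{thm:noise} uses only the
identity \eqref{eq:tilt} and the boundedness of the score. It therefore holds
for any $[0,1]$-valued score that is obtained by dividing a proper score by a
positive function $d$ of the outcomes, such as normalised discounted cumulative
gain. It would be interesting to know for which of these scores the Gaussian
rule remains optimal.

\begin{thebibliography}{99}

\bibitem[Braun et~al.(2009)]{braun2009}
Braun, C., K.~Chatzikokolakis, and C.~Palamidessi (2009).
Quantitative notions of leakage for one-try attacks.
\emph{Electronic Notes in Theoretical Computer Science} 249, 75--91.

\bibitem[Byrne(2015)]{byrne2015}
Byrne, S. (2015).
Empirical AUC for evaluating probabilistic forecasts.
arXiv:1508.05503.

\bibitem[Dembczy\'nski et~al.(2012)]{dembczynski2012}
Dembczy\'nski, K., W.~Kot{\l}owski, and E.~H\"ullermeier (2012).
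Consistent multilabel ranking through univariate losses.
In \emph{Proceedings of the 29th International Conference on Machine Learning}.

\bibitem[Hartline et~al.(2025)]{hartline2025}
Hartline, J., Y.~Wu, and Y.~Yang (2025).
Smooth calibration and decision making.
arXiv:2504.15582.

\bibitem[Hoeffding(1948)]{hoeffding1948}
Hoeffding, W. (1948).
A class of statistics with asymptotically normal distribution.
\emph{Annals of Mathematical Statistics} 19, 293--325.

\bibitem[Issa et~al.(2020)]{issa2020}
Issa, I., A.~B. Wagner, and S.~Kamath (2020).
An operational approach to information leakage.
\emph{IEEE Transactions on Information Theory} 66, 1625--1657.

\bibitem[Kalai and Vempala(2005)]{kalai2005}
Kalai, A. and S.~Vempala (2005).
Efficient algorithms for online decision problems.
\emph{Journal of Computer and System Sciences} 71, 291--307.

\bibitem[Murphy(1973)]{murphy1973}
Murphy, A.~H. (1973).
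Hedging and skill scores for probability forecasts.
\emph{Journal of Applied Meteorology} 12, 215--223.

\bibitem[Prati and Johari(2026)]{prati2026}
Prati, R.~C. and F.~Johari (2026).
Discrimination, calibration, and ranking: A unified matrix framework.
arXiv:2611.02215.

\bibitem[Ravikumar et~al.(2011)]{ravikumar2011}
Ravikumar, P., A.~Tewari, and E.~Yang (2011).
On NDCG consistency of listwise ranking methods.
In \emph{Proceedings of the 14th International Conference on Artificial
Intelligence and Statistics}.

\bibitem[Whitehill(2016)]{whitehill2016}
Whitehill, J. (2016).
Exploiting an oracle that reports AUC scores in machine learning contests.
In \emph{Proceedings of the 30th AAAI Conference on Artificial Intelligence}.
arXiv:1506.01339.

\end{thebibliography}

\end{document}
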